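\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{What a Price Range Is Worth: Adjustable Regret for One-way Trading with an Unknown Price Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trader facing a long sequence of independent and identically distributed (IID) prices, with unknown distribution and no bounds, can guarantee only a fraction $1/e$ of the expected best price. This paper determines, asymptotically and for long horizons, how much a known uncertainty set adds to this fraction. For IID prices in $[0,1]$, the best adjustable regret guarantee is zero for control parameters $0\le\beta\le1/e$, and is $\exp(-\Theta(\eps^{-3/2}))$ at $\beta=1/e+\eps$ as $\eps\downarrow0$. The competitive ratio on a range $[m,M]$ is therefore $1/e+\Theta((\ln\theta)^{-2/3})$ as $\theta=M/m\to\infty$. One policy attains these orders for all $\beta$ at once. Two related problems are solved with exact leading constants. If prices are only exchangeable, the excess over $1/e$ is asymptotic to $8\pi^2(e-1)^2e^{-1}(\ln\ln\theta/\ln\theta)^2$. If IID prices come from a known menu of $N$ positive values and zero, the excess for the worst menu is asymptotic to $KN^{-2/3}$, where $K\approx0.56$ is given in closed form.
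\end{abstract}

\section{Introduction.}

Robust optimization offers guarantees from little information, and pays for them with conservative decisions. Lan (2021) proposes adjustable regret minimization (ARM) to control this cost. A policy is compared with $\beta$ times the optimal reward of the realized scenario, and the smallest worst-case shortfall is denoted by $D(\beta)$. The root of this function is the competitive ratio, and its convex conjugate is the optimal performance guarantee (OPG). Lan finds $D(\beta)$ in closed form for one-way trading with arbitrary prices in $[m,M]$. This recovers the competitive ratio of El-Yaniv et al.\ (2001), which for long horizons decays like $1/\ln\theta$, where $\theta=M/m$.

That decay is caused by an adversary who orders the prices. Lan's experiments instead use IID prices whose range is known to the trader, and the paper names distributionally robust optimization (DRO) as a direction for ARM. The basic question in that direction is what can be guaranteed when the prices are known to be IID in $[m,M]$, and nothing else is known.

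The answer is known when there is no range. The classical secretary rule earns a fraction $1/e$ of the expected best price, and Correa et al.\ (2019) show that no policy does better for long horizons. Their proof uses Ramsey's theorem, so it gives no useful bound on how wide the range must be before numerical prices lose their value. Gravin et al.\ (2023) study how many distinct numbers are needed to make comparison-based algorithms nearly optimal, for objectives that depend only on ranks and without independence. Mahdian et al.\ (2026) bound the absolute regret, which is the case $\beta=1$, for bounded values in random order. To the author's knowledge, the rate at which a price range loses its value has not been determined for either IID or randomly ordered prices.

The rate for IID prices has a simple explanation. Let $L=\ln\theta$, and let the secretary rule start accepting high prices slightly earlier than low ones, with a total shift $\delta$ across the range. This costs about $\delta^2$. It gains about $\delta g/L$ when the logarithms of the leading prices are about $g$ apart, so the adversary wants $g$ to be small. But independent draws with typical gap $g$ nearly tie with probability about $1/g$, and near ties can be exploited too. The total gain is thus at least about $\sqrt{\delta/L}-\delta^2$, which can be made of order $L^{-2/3}$.

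This paper makes three contributions. In each of them the impossibility result is for sufficiently long horizons.
(i) For IID prices in a range, the order $L^{-2/3}$ is proved to be exact, and the behavior of $D(\beta)$ near $\beta=1/e$ is found. The policy needs neither a control parameter nor a forecast.
(ii) For exchangeable prices, the excess over $1/e$ has the much smaller order $(\ln L/L)^2$, and its leading constant is found. Independence is thus worth more than random order, although both give $1/e$ when prices are unbounded.
(iii) For IID prices on the worst menu of $N$ values, the excess has order $N^{-2/3}$, and its leading constant is found.

Section \ref{sec:form} sets up the problem, and Section \ref{sec:tools} develops the tools for the upper and lower bounds. Section \ref{sec:main} gives the main results, and Section \ref{sec:end} concludes. The two longer proofs are in the appendices.

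\section{Formulations.}\label{sec:form}

One divisible unit is sold over $T$ periods at prices $p_t\in[m,M]$. A policy $x$ sells $x_t\ge0$ after seeing $p_1,\dots,p_t$, with $\sum_tx_t=1$. A scenario is a law $P$ of the prices, and the reward is $r(x,P)=\E_P\sum_tx_tp_t$. The regret guarantee is
\[
D(\beta)=\inf_x\sup_P\;\beta r^*(P)-r(x,P),
\]
where $P$ ranges over either all IID laws or all exchangeable laws.

There are two natural benchmarks $r^*(P)$. The \emph{ex post} benchmark is $\E_P\max_tp_t$, and the \emph{informed} benchmark is the smaller quantity $\sup_xr(x,P)$. Every guarantee below is proved against the first, and every impossibility against the second. All results therefore hold for both.

Rescaling the prices to $[0,1]$ gives
\begin{equation}\label{eq:scale}
D(\beta)=(M-m)\,d(\beta)-(1-\beta)m,
\end{equation}
where $d$ is the regret guarantee on $[0,1]$. It is written $d_T$ for IID laws and $d_T^{\rm ex}$ for exchangeable laws. It is nonnegative, since all prices may be zero, and $d(0)=0$. It is convex, since policies can be averaged. Prices lie in $[0,1]$ from now on unless stated otherwise.

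A policy is equivalent to a randomized stopping rule, with $x_t$ the probability of stopping in period $t$ given the prices. A rule that never stops is credited with zero. The following constants are used throughout:
\[
t_0=\frac1e,\quad t_1=\frac12+\frac1e,\quad A=\frac{2(e-1)^2}{e},\quad B=2t_0t_1\ln\frac1{t_1},\quad K=(\pi^2AB^2)^{1/3}.
\]

Policies are easier to describe in continuous time. The trader draws $T$ uniform times in $[0,1]$, sorts them, and attaches them to the periods. Ties in price are ranked by independent random labels. The trader also adds an infinite sequence of virtual items of price zero, ranked below the real ones and given independent uniform times. Let $v_1\ge v_2\ge\cdots$ be the prices in rank order. Under any exchangeable law, given this list, the times of the items are independent and uniform. An item is a \emph{record} if it outranks all earlier items.

Lower bounds also use continuous time. Suppose finitely many positive prices arrive in $[0,1]$, either as independent Poisson processes or once each at independent uniform times. Cut $[0,1]$ into $T$ equal slots, and let $p_t$ be the first price to arrive in slot $t$, or zero if there is none. These prices are IID in the first case and exchangeable in the second. Any $T$-period policy becomes a stopping rule for the arrivals, with the same reward. The probability that two arrivals share a slot tends to zero as $T\to\infty$. So if the top price $v$ arrives with probability $q$, the informed benchmark is at least $vq-o(1)$. A lower bound against $vq$ on a finite family of arrival instances therefore transfers to all large $T$, with arbitrarily small loss.

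\section{Theoretical Analysis.}\label{sec:tools}

\subsection{Two Selling Rules.}

Let $\tau:[0,1]\to(0,1)$ be nonincreasing. The \emph{level rule} sells at the first record whose price $v$ and time $s$ satisfy $s\ge\tau(v)$. Price-dependent cutoffs of this kind go back to Gilbert and Mosteller (1966), and Mahdian et al.\ (2026) use them for regret. The choice $\tau\equiv t_0$ is the \emph{classical rule}.

\begin{lem}\label{lem:level}
Given the ranked list, let $\tau_j=\tau(v_j)$. The level rule sells at item $1$ with probability
\begin{equation}\label{eq:level}
-\tau_1\ln\tau_1+\sum_{j\ge1}\int_{\tau_1}^{\tau_{j+1}}\frac{(1-t)^j}{j}\,dt.
\end{equation}
\end{lem}
\begin{proof}
Let item $1$ arrive at time $s\ge\tau_1$. Since $\tau$ is monotone, there is no earlier sale exactly when the best earlier item came before its own cutoff. This has probability $\sum_{j\ge1}(1-s)^{j-1}\min(s,\tau_{j+1})$. Substitute $\min(s,\tau_{j+1})=\tau_1+\int_{\tau_1}^{\tau_{j+1}}1\{t<s\}\,dt$ and integrate over $s\in[\tau_1,1]$.
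\end{proof}

The second rule exploits near ties. For $\kappa\in(0,1)$, the \emph{gap rule} sells a lot of size $1-\kappa/5$ by the classical rule. It sells the remaining lot at the first record after $t_0$ whose price $v$ is such that the preceding record has price below $\kappa v$. Let
\[
b_j=\frac{t_0(1-t_0)^j}{5j(j-1)},\qquad j\ge2.
\]

\begin{lem}\label{lem:gap}
Given the ranked list, the gap rule earns at least $t_0v_1$. If $J\ge2$ and $v_{j+1}\ge\kappa v_j$ for some $j\le J$, it earns at least $(t_0+\kappa b_J)v_1$.
\end{lem}
\begin{proof}
The classical rule takes item $1$ with probability $t_0$, and item $2$ with probability $\int_{t_0}^1(1-s)(t_0/s)\,ds=t_0^2$. If $v_2\ge\kappa v_1$, the large lot alone earns at least
\[
(1-\kappa/5)(t_0+\kappa t_0^2)v_1\ge(t_0+\kappa b_2)v_1.
\]

If $v_2<\kappa v_1$, the small lot is sold at item $1$ whenever the large one is. Suppose also that $v_{j+1}\ge\kappa v_j$ for some $2\le j\le J$. Consider the event that item $j+1$ precedes $t_0$, while items $1,\dots,j$ follow $t_0$ with item $j$ first and item $1$ second. It has probability $5b_j\ge5b_J$. On this event the classical rule takes item $j$, but the small lot passes over item $j$ and is sold at item $1$.
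\end{proof}

\subsection{Ladders of Prices.}

The hard instances cut off a fixed ladder of price levels at an unknown height. Fix a smooth function $\psi$ on $[0,1]$ that is positive inside, vanishes at both ends, and has $\int\psi^2=1$. Extend it by zero. Fix a continuous $\rho:[0,1]\to(0,\infty)$, extended by $\rho(1)$, and fix $\sigma\in[0,1]$. For a large width $W$, place level $i\ge1$ at height $y_i=\mu_1+\dots+\mu_i$, with $y_0=0$, in one of two ways.
\begin{itemize}
\item In the \emph{unit ladder}, $\mu_i=1$, each level arrives once at a uniform time, and $\sigma=0$.
\item In the \emph{Poisson ladder}, $\mu_i=W^{-2}\rho(y_{i-1}/W)$, and level $i$ arrives as a Poisson process of rate $\mu_i$.
\end{itemize}
Different levels are independent. In \emph{instance $j$}, the levels below $j$ arrive as described, and those above $j$ are absent. Level $j$ arrives at rate $\sigma\mu_j$ if $\sigma>0$, and exactly once at a uniform time if $\sigma=0$. For a stopping rule that observes times and levels, let $S_j$ be the probability that it sells at level $j$ in instance $j$, given that this level arrives.

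\begin{lem}\label{lem:ladder}
Let $B(\sigma)=2t_0\big(t_1(\sigma-1)+e^{-\sigma}\big)$. As $W\to\infty$, uniformly over randomized stopping rules,
\[
\min_{j\ge1:\;y_j<W}S_j\le t_0+\frac1{W^2}\left(A\int_0^1(\psi')^2+\frac{B(\sigma)}2\int_0^1\rho\psi^2+o(1)\right)
\]
for the Poisson ladder. For the unit ladder the same holds without the term in $\rho$.
\end{lem}

The proof is in Appendix \ref{app:ladder}. The first integral measures what a price level reveals about the unknown height, and the second measures what ties reveal. The minimum of $B(\sigma)$ is $B$, attained at $\sigma=\ln(1/t_1)$.

Hiding an endpoint by a nearly flat prior is familiar from the game of googol (Samuels, 1981; Ferguson, 1989; Gnedin, 1994). The first integral parallels the second-order minimax term of Bickel (1981). The linear constraints in the proof adapt those of Buchbinder et al.\ (2014).

\section{One-way Trading.}\label{sec:main}

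\subsection{Independent Prices in a Range.}

Let $\ell(v)=\ln(e/v)$, with $\ell(0)=\infty$.

\begin{thm}\label{thm:iid}
(i) For every $T$ there is a policy $x$, independent of $\beta$, such that for every IID law $P$ with prices in $[0,1]$,
\begin{equation}\label{eq:curve}
r(x,P)\ge\E_P\Big[v_1\big(t_0+10^{-4}\ell(v_1)^{-2/3}\big)\Big],\qquad v_1=\max_tp_t.
\end{equation}
Hence $d_T(\beta)=0$ for $0\le\beta\le t_0$, and $d_T(t_0+\eps)\le\exp(-10^{-6}\eps^{-3/2})$ for $0<\eps\le1/e$.

(ii) There is an absolute constant $C$ such that, for every sufficiently small $\eps>0$ and all $T\ge T_0(\eps)$,
\[
d_T(t_0+\eps)\ge\exp(-C\eps^{-3/2}).
\]
\end{thm}
\begin{proof}
(i) Sell half the stock by the gap rule with $\kappa=1/e$. Sell the other half by the level rule with $\tau(v)=t_0-\delta\ell(v)^{-1/3}$, where $\delta=1/100$. Assume $v_1>0$, and put $\ell=\ell(v_1)$ and $n=\lceil\ell^{2/3}\rceil$. Let $X=\ln(v_2/v_3)$, with $X=\infty$ if $v_3=0$.

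By Lemma \ref{lem:gap}, the gap rule earns at least $v_1(t_0+1\{X\le1\}/200)$. For the level rule, Taylor's formula gives $-\tau_1\ln\tau_1\ge t_0-2\delta^2\ell^{-2/3}$. Since $\ell(v_3)\ge\ell+X$, concavity gives
\[
\tau_3-\tau_1\ge\delta\ell^{-1/3}(1-2^{-1/3})\min(1,X/\ell).
\]
The term $j=2$ of \eqref{eq:level} is therefore at least $\delta\ell^{-2/3}/25$ when $X>n$. Given the list, the reward is at least
\begin{equation}\label{eq:path}
v_1\left[t_0+\frac12\left(\frac{1\{X\le1\}}{200}+\frac{1\{X>n\}}{2500\,\ell^{2/3}}-\frac1{5000\,\ell^{2/3}}\right)\right].
\end{equation}

If $T\le2$, then $X=\infty$ and \eqref{eq:curve} follows. Otherwise generate the prices from independent uniform quantiles. Condition on the largest quantile and on the fourth largest, taken to be zero if $T=3$. Then $v_2,v_3$ are the order statistics of two IID draws. Let $q_i$ be the probability that the logarithm of one such draw lies in $[i,i+1)$. Conditionally,
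\[
\Pr(X\le n)\le\sum_{|i-j|\le n}q_iq_j\le(2n+1)\sum_iq_i^2\le5\ell^{2/3}\Pr(X\le1).
\]
This is a simple form of an inequality of Alon and Yuster (1995). The first two terms in the parentheses of \eqref{eq:path} thus have total conditional mean at least $\ell^{-2/3}/2500$, which proves \eqref{eq:curve}.

At $\beta=t_0+\eps$ the regret is at most $\sup_vv(\eps-10^{-4}\ell(v)^{-2/3})$. This expression is positive only if $v<\exp(1-10^{-6}\eps^{-3/2})$, and the stated bound follows.

(ii) Fix a stopping rule. Let $\mu=\eps/28$, $W=\mu^{-1/2}$ and $N=\lceil W^3\rceil$. Use the Poisson ladder with $\rho=1$, $\sigma=0$ and $\psi(u)=\sqrt2\sin\pi u$, and give level $i$ the price $16^{i-N}$. For small $\eps$, Lemma \ref{lem:ladder} gives a level $z\le N$ with $S_z\le t_0+22\mu$. Write $v=16^{z-N}$.

Now draw a Poisson instance at random. For $1\le k<z$, let $m_k=\max(\mu,2^{-k})$, and call $k$ active with probability $\mu/m_k$, independently. Level $z-k$ gets rate $m_k$ if $k$ is active, and rate zero otherwise. Higher levels than $z$ are absent, and level $z$ gets rate
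\[
\nu=\mu+\sum_{k\text{ active}}2^{-k}m_k.
\]
The expected sum of all prices arriving below level $z$ is at most $v\nu\Sigma$, where $\Sigma=\sum_{k\text{ active}}8^{-k}$. Moreover $\E\nu\le2\mu$ and $\E\Sigma\le\mu$.

Let $S$ be the probability that the rule sells at a single uniformly timed arrival of level $z$, given the drawn rates of the lower levels. A count $n$ with mean $\mu$ is within total variation $\E[n(n-1)]$ of a Bernoulli variable with mean $\mu$. So, averaged over the draw, level $z-k$ is within $2\mu m_k$ of a Poisson process of rate $\mu$. It is exactly such a process when $m_k=\mu$. Summing over $k$ gives $\E S\le S_z+2\mu$.

Some draw therefore satisfies $S+\nu+\Sigma\le t_0+27\mu$. In that instance the reward is at most $v\nu(S+\nu/2+\Sigma)$. The three terms cover the first arrival of level $z$, its later arrivals, and the lower levels. Waiting for level $z$ earns at least $v\nu(1-\nu/2)$. The regret is thus at least
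\[
v\nu(t_0+\eps-S-\nu-\Sigma)\ge16^{-N}\mu^2.
\]
Only finitely many instances can occur, and $N=O(\eps^{-3/2})$. The transfer in Section \ref{sec:form} completes the proof.
\end{proof}

For arbitrary price sequences, Lan (2021) obtains $d(\beta)=\beta(1-1/(\beta T))_+^T$. This tends to $\beta e^{-1/\beta}$, which leaves zero at $\beta=0$. Independence moves that point to $1/e$ and changes the power in the exponent from $1$ to $3/2$. The constants in part (i) have not been optimized.

\subsection{Exchangeable Prices.}

An exchangeable law can keep its prices well separated, so it need not produce near ties.

\begin{thm}\label{thm:ex}
Fix $0<c<\pi<c'$. For every sufficiently small $\eps>0$,
\[
\eps^{\,c'\sqrt{A/\eps}}\le d_T^{\rm ex}(t_0+\eps)\le\eps^{\,c\sqrt{A/\eps}}.
\]
The upper bound holds for every $T$, and the lower bound for all $T\ge T_0(\eps)$.
\end{thm}
\begin{proof}
Fix a small $\xi>0$. For the lower bound, let $\kappa=\xi\eps$ and
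\[
W=N=\left\lceil\pi\sqrt{A/((1-3\xi)\eps)}\right\rceil.
\]
Use the unit ladder with $\psi(u)=\sqrt2\sin\pi u$ and prices $\kappa^{N-i}$. Lemma \ref{lem:ladder} gives an instance $z$ with $S_z\le t_0+(1-3\xi+o(1))\eps$. Its benchmark is $v=\kappa^{N-z}$, and the reward is at most $v(S_z+\kappa)$. For large $T$ the regret is at least $v\kappa\ge\kappa^N$. This gives the lower bound when $\xi$ is small.

For the upper bound, choose $J\ge2$ with $\sum_{j=1}^J(1-t_0)^j\ge(1-\xi)(e-1)$, and set
\[
\kappa=\eps^{1-\xi},\quad \eps'=\frac{\eps}{1-2\xi},\quad \delta=\frac{\sqrt{\eps'/A}}{1-\xi},\quad \omega_0=\frac{(1-\xi)\pi}2.
\]
Sell a fraction $\xi$ by the gap rule with this $\kappa$. Sell the rest by the level rule with
\[
\tau(v)=t_0-\sqrt{2\eps'/e}\,\tan\omega(v),\qquad \omega(v)=\max\{-\omega_0,\;\omega_0-\delta\log_\kappa v\}.
\]
Let $v_*=\kappa^{2\omega_0/\delta-J}$, and consider a list with $v_1\ge v_*$.

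Suppose $v_{j+1}\ge\kappa v_j$ for some $j\le J$. Relative to $t_0v_1$, the gap rule gains at least $\kappa b_Jv_1$, and the level rule loses $O(\eps v_1)$. Since $\kappa/\eps\to\infty$, the total reward exceeds $(t_0+\eps)v_1$.

Otherwise $\omega(v_{j+1})\le\omega(v_1)-j\delta$ for all $j\le J$. With $\omega=\omega(v_1)$, the probability \eqref{eq:level} is then at least
\[
t_0-\eps'\tan^2\omega+\delta\sqrt{2\eps'/e}\,\sec^2\omega\sum_{j=1}^J(1-t_0)^j-o(\eps)\ge t_0+\eps'-o(\eps).
\]
The gap rule earns at least $t_0v_1$, so the total again exceeds $(t_0+\eps)v_1$.

The regret is thus positive only for lists with $v_1<v_*$, where it is at most $v_*$. Finally, $v_*=\eps^{(\pi-O(\xi)-o(1))\sqrt{A/\eps}}$.
\end{proof}

\subsection{Competitive Ratio and Performance Guarantee.}

Let $\gamma^*=\sup_x\inf_Pr(x,P)/r^*(P)$ be the competitive ratio on $[m,M]$, where $m>0$. Let $\check r^*(r)=\sup_\beta\{\beta r-d_T(\beta)\}$ be the OPG for IID prices in $[0,1]$.

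\begin{cor}\label{cor:ratio}
As $\theta=M/m\to\infty$,
\[
\gamma^*=\frac1e+
\begin{cases}
\Theta\big((\ln\theta)^{-2/3}\big)&\text{for IID prices},\\[2pt]
(4\pi^2A+o(1))(\ln\ln\theta/\ln\theta)^2&\text{for exchangeable prices}.
\end{cases}
\]
As $r\downarrow0$, $\check r^*(r)/r=1/e+\Theta\big((\ln(1/r))^{-2/3}\big)$. The lower bounds hold for every $T$. The upper bounds hold once $T$ is large enough in terms of $\theta$ or $r$.
\end{cor}
\begin{proof}
If $D(\beta)<0$ then $\gamma^*\ge\beta$, and if $D(\beta)>0$ then $\gamma^*\le\beta$. By \eqref{eq:scale}, $D(\beta)$ has the sign of $d(\beta)-(1-\beta)/(\theta-1)$. The ratios follow by solving $\ln(1/d(t_0+\eps))=\ln\theta+O(1)$ with the bounds of Theorems \ref{thm:iid} and \ref{thm:ex}.

For the OPG, let $\beta_0=t_0+a(\ln(1/r))^{-2/3}$. If $a$ is a small constant, then $d_T(\beta_0)\le r^2$, so $\check r^*(r)\ge\beta_0r-r^2$. If $a$ is a large constant, then $d_T(\beta_0)\ge r$ for large $T$. Convexity and $d_T(0)=0$ then give $d_T(\beta)\ge\beta r$ for all $\beta\ge\beta_0$. Hence $\check r^*(r)\le\beta_0r$.
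\end{proof}

\subsection{Independent Prices on a Menu.}

In revenue management the uncertainty set is often a list of fares. Here a \emph{menu} of size $N$ consists of zero and $N$ known positive prices.

\begin{thm}\label{thm:menu}
Fix $0<K_-<K<K_+$. For every sufficiently large $N$ and all $T\ge T_0(N)$, the following hold.

(i) On every menu of size $N$, some policy earns at least $(1/e+K_-N^{-2/3})\,r^*(P)$ under every IID law $P$.

(ii) On the menu $\{0\}\cup\{N^{2(i-N)}:1\le i\le N\}$, every policy earns less than $(1/e+K_+N^{-2/3})\,r^*(P)$ under some IID law $P$.
\end{thm}
\begin{proof}
Part (i) is proved in Appendix \ref{app:menu}. For part (ii), fix a small $\xi>0$. Use the Poisson ladder with $\sigma=\ln(1/t_1)$ and
\[
\psi(u)=\sqrt{8/3}\,\sin^2\pi u,\qquad W^3=\frac{8\pi^2AN}{B},\qquad
\rho=(1+\xi)\frac{8\pi^2A}{B}\,\frac{\int_0^1(\psi+\xi)}{\psi+\xi}.
\]
The number of levels with $y_j<W$ is $(1+o(1))W^3\int_0^1\rho^{-1}$, which is at most $N$ for large $N$. Since $\int(\psi')^2=4\pi^2/3$ and $(\int\psi)^2=2/3$, Lemma \ref{lem:ladder} gives an instance $z$ with
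\[
S_z\le t_0+\frac{4\pi^2A+O(\xi)+o(1)}{W^2}=t_0+(K+O(\xi)+o(1))N^{-2/3}.
\]
Level $z$ arrives with probability of order $N^{-2/3}$, and each lower price is at most $N^{-2}$ times its price. Sales at lower levels thus add only $O(N^{-4/3})$ to the ratio. Take $\xi$ small and transfer to large $T$.
\end{proof}

The policy behind part (i) accepts a new highest price after a cutoff close to time $1/e$. It accepts the second occurrence of the highest price only after a time close to $1/2+1/e$. The function $\psi$ in part (ii) is the extremal function of the one-dimensional Nash inequality (Carlen and Loss, 1993). This fact suggests the choice of $\psi$, but the proof does not rely on it.

\section{Conclusion.}\label{sec:end}

A known price range lifts the guarantee for IID prices above $1/e$, and over long horizons the gain fades only as $(\ln\theta)^{-2/3}$. A single policy obtains this order without a forecast. Independence matters because it forces near ties. Under exchangeability alone the gain has order $(\ln\ln\theta/\ln\theta)^2$.

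Three questions remain open. The leading constant is found for exchangeable prices and for menus, but only the order is found for IID prices in an interval. The lower bounds require long horizons, and their sharp dependence on $T$ is not determined. Finally, the exact value of $d_T(\beta)$ at a fixed $\beta>1/e$, including the minimax regret at $\beta=1$, is not determined here.

\appendix

\section{Proof of Lemma \ref{lem:ladder}}\label{app:ladder}

Let $q_i(t)$ be the probability that level $i$ of the ladder has not arrived by time $t$, which is $1-t$ or $e^{-\mu_it}$. Let $f_i=-q_i'$ and $Q_{ij}=\prod_{i<l<j}q_l$. Give instance $j$ the weight
\[
g_j=\mu_jg(y_j),\qquad g(y)=\psi(y/W)^2/W.
\]
Then $\sum_jg_j\to1$, and it suffices to bound $\sum_jg_j(S_j-t_0)$.

Let $h_j$ be the density of the first arrival of level $j$ in instance $j$, given that the level arrives. Thus $h_j=1$ if $\sigma=0$, and in general
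\[
h_j(t)=1+\sigma\mu_j(\tfrac12-t)+O(W^{-4}),\qquad h_j'=O(W^{-2}).
\]
Integrals without limits are over $[0,1]$.

\paragraph{Step 1: a linear constraint.}
Run the rule on the levels below $i$, and insert one arrival of level $i$ at time $t$. Let $\alpha_i(t)$ be the probability of selling at that arrival. Let $u_i(t)$ be the probability of still holding the unit just after it.

Next run the rule on ladder levels $1,\dots,i$, and let $k_i(t)\,dt$ be the probability of selling during $dt$ at the second arrival of level $i$. Then $k_i(t)\le\mu_i^2\int u_i$, and $k_i=0$ for the unit ladder. Separating the first, second and later arrivals of level $j$ gives
\begin{equation}\label{eq:S}
S_j\le\int h_j\alpha_j+\frac\sigma{\mu_j}\int k_j+O(W^{-4}).
\end{equation}

In the insertion experiment, the rule may have sold earlier at a first or second arrival of a level $l<i$, before any higher level appeared. These events are disjoint from each other and from the events defining $\alpha_i$ and $u_i$. By independence of the levels,
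\begin{equation}\label{eq:U}
u_i(t)\le U_i(t):=1-\alpha_i(t)-\sum_{l<i}\int_0^tQ_{li}(f_l\alpha_l+k_l)\le1.
\end{equation}

\paragraph{Step 2: multipliers.}
Define
\[
C_i(t)=\sum_{j>i}g_j\int_t^1h_jQ_{ij},\qquad
\lambda_i=g_ih_i-f_iC_i,\qquad
\vartheta_i=\mu_i^2\int(\sigma g(y_i)-C_i)_+.
\]
Comparing derivatives and values at $t=1$ shows that
\begin{equation}\label{eq:rec}
C_{i-1}(t)=q_i(t)C_i(t)+\int_t^1\lambda_i.
\end{equation}
Iterating gives $C_l(t)=\sum_{i>l}Q_{li}(t)\int_t^1\lambda_i$. Hence, by the definition of $U_i$,
\[
\sum_i\int\lambda_i(1-U_i)=\sum_i\int(g_ih_i\alpha_i+k_iC_i).
\]
Combine this with \eqref{eq:S}, \eqref{eq:U} and the bound on $k_i$. Up to an error $O(W^{-4})$,
\begin{equation}\label{eq:three}
\sum_ig_iS_i\le\sum_i\int\big(\lambda_i(1-U_i)+\vartheta_iU_i\big)
\le\sum_i\int_{t_0}^1\lambda_i+t_0\sum_i\vartheta_i+\sum_iX_i,
\end{equation}
where
\[
X_i=\int_0^{t_0}(\lambda_i-\vartheta_i)_++\int_{t_0}^1(\vartheta_i-\lambda_i)_+.
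\]

The three sums are estimated next. In both ladders $f_i=\mu_i(1+O(W^{-2}))$ and $Q_{ij}(t)\le e^{1-t(y_j-y_i)}$. Also, uniformly for $t\in[1/3,1]$,
\begin{equation}\label{eq:mom}
\sum_{j>i}\mu_jQ_{ij}(t)=\frac1t+O(W^{-2}),\quad
\sum_{j>i}\mu_j(y_j-y_i)Q_{ij}(t)=\frac1{t^2}+O(W^{-2}).
\end{equation}
These are geometric series for the unit ladder, and Riemann sums for the Poisson ladder.

\paragraph{Step 3: the first two sums.}
By \eqref{eq:rec}, the first sum in \eqref{eq:three} equals
\[
\sum_jg_j\int_{t_0}^1h_j(t)\Big[Q_{0j}(t)+\sum_{1\le l<j}(1-q_l(t_0))Q_{lj}(t)\Big]dt.
\]
The terms in $Q_{0j}$ total $O(W^{-3})$, since $g(y)=O(y^2/W^3)$. For the other terms use
\[
\sum_{1\le l<j}(1-q_l(t))Q_{lj}(t)=1-Q_{0j}(t).
\]
In the unit ladder, $1-q_l(t_0)=(t_0/t)(1-q_l(t))$. So the first sum is $t_0\sum g_j+O(W^{-3})$, and the second is zero.

In the Poisson ladder, the factor $t_0/t$ is multiplied by $1+\mu_l(t-t_0)/2+O(W^{-4})$. Here $\mu_l=(1+o(1))\mu_j$ unless $y_j-y_l>\sqrt W$, and those terms are exponentially small. Integration over $t$ gives
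\[
\sum_i\int_{t_0}^1\lambda_i=t_0\sum g_j+\frac{t_0}2(1-2t_0)(1-\sigma)\sum g_j\mu_j+o(W^{-2}).
\]
Next, $\vartheta_j\le g_j\mu_j$ always. When $y_j/W$ lies in a compact subset of $(0,1)$, \eqref{eq:mom} gives $C_j(t)=g(y_j)(\ln(1/t)+o(1))$ for $t\ge1/3$. Since $C_j$ decreases and $\sigma<\ln3$, smaller $t$ contribute nothing to these $\vartheta_j$. Therefore
\[
\sum\vartheta_j=(\sigma-1+e^{-\sigma})\sum g_j\mu_j+o(W^{-2}).
\]
As $\sum g_j\mu_j=W^{-2}(\int\rho\psi^2+o(1))$, the first two terms on the right of \eqref{eq:three} total
\[
t_0\sum g_j+W^{-2}\Big(\tfrac12B(\sigma)\int\rho\psi^2+o(1)\Big).
\]

\paragraph{Step 4: the third sum.}
Only levels with $y_i<W$ contribute. Let $\eta=\Theta(W^{-3/2})$ be the Lipschitz constant of $\sqrt g$, and put $a=\sqrt{g(y_i)}$. By \eqref{eq:mom} and the exponential bound on $Q_{ij}$,
\[
|\lambda_i(t_0)-\vartheta_i|=O\big(\mu_i(a\eta+\eta^2)\big).
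\]
Since $f_i$ is nonincreasing, on all of $[0,1]$ there is the bound
\begin{equation}\label{eq:slope}
\lambda_i'\ge f_i\sum_{j>i}g_jh_jQ_{ij}-O(W^{-2}g_i).
\end{equation}

If $a\le2\eta$, these two estimates give $X_i=O(\mu_i\eta^2)$ directly. If $a>2\eta$, then $g\ge a^2/4$ on $[y_i,y_i+1]$, so $\lambda_i'\ge c\mu_ia^2$ for a constant $c>0$. In that case
\[
X_i\le\frac{(\lambda_i(t_0)-\vartheta_i)^2}{2c\mu_ia^2}=O(\mu_i\eta^2).
\]
Thus $X_i=O(\mu_iW^{-3})$ for all $i$.

Now let $y_i/W$ lie in a compact subset of $(0,1)$. Taylor's formula and \eqref{eq:mom} give
\[
\lambda_i(t_0)-\vartheta_i=-\mu_i\big((e-1)g'(y_i)+O(W^{-3})\big).
\]
So $\lambda_i-\vartheta_i$ changes sign within $O(1/W)$ of $t_0$. On that interval, \eqref{eq:slope} gives $\lambda_i'\ge(e-o(1))\mu_ig(y_i)$. Hence
\[
X_i\le\mu_i\left(\frac{(e-1)^2g'(y_i)^2}{2e\,g(y_i)}+o(W^{-3})\right)
=\frac{\mu_i}{W^3}\Big(A\psi'(y_i/W)^2+o(1)\Big).
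\]
The uniform bound handles the levels near the two ends. Therefore $\sum X_i\le W^{-2}(A\int(\psi')^2+o(1))$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:menu}(i)}\label{app:menu}

The gain from ties and the gain from price levels must be made to weigh the lower levels in the same way. The next lemma allows this. For $u\ge0$, define
\[
w(u)=\int_{t_0}^1e^{-tu}dt,\quad V(u)=\int_{t_0}^1\frac{e^{-tu}}t\,dt,\quad V_s(u)=\int_0^use^{-sy}V(u-y)\,dy.
\]
Then $w$ is a probability density with tail $V$, and $\int_0^\infty V=\int_0^\infty V_s=e-1$.

\begin{lem}\label{lem:approx}
Let $f$ be continuous on $[0,\infty)$, with $0\le f(u)=O(e^{-t_0u})$ and $\int_0^\infty f=e-1$. For every $\xi\in(0,1)$, there are $s_1,\dots,s_J\in[1/5,1/4]$, reals $c_0>0,c_1,\dots,c_J$ with sum $1$, and $\eta>0$ such that
\[
c_0V(u)+\sum_{l=1}^Jc_lV_{s_l}(u)\ge(1-\xi)f(u)+\eta e^{-u/5}\qquad(u\ge0).
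\]
\end{lem}
\begin{proof}
Consider the continuous functions $F$ on $[0,\infty)$ with $e^{u/5}F(u)\to0$, normed by $\sup_ue^{u/5}|F(u)|$. It is shown first that $V$ and the $V_s$ with $1/5<s<1/4$ span a dense subspace.

Suppose a continuous linear functional annihilates them. It is a signed measure whose Laplace transform $G$ is analytic for $\operatorname{Re}s>1/5$. Since
\[
V_s(u)=s\int_{t_0}^1\frac{e^{-su}-e^{-tu}}{t(t-s)}\,dt,
\]
it follows that $\int_{t_0}^1G(t)\,dt/t=0$, and that for $1/5<s<1/4$,
\[
G(s)=\int_{t_0}^1\frac{G(t)\,dt}{t(t-s)}\bigg/\int_{t_0}^1\frac{dt}{t(t-s)}.
\]
The denominator has no zero outside $[t_0,1]$. Indeed, its imaginary part is nonzero for nonreal $s$, and its integrand has constant sign for real $s$. The formula therefore extends $G$ to an entire function, and this function tends to zero at infinity. By Liouville's theorem $G=0$, so the functional is zero. Density follows from the Hahn--Banach theorem.

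Approximate $f$ in this norm by a linear combination $F$. Integration shows that its coefficients sum to nearly $1$, so they can be rescaled to sum to $1$. The function $V+V_{1/5}$ is at least a positive multiple of $e^{-u/5}$. Hence $(1-\xi)F+\frac\xi2(V+V_{1/5})$ satisfies the inequality when $F$ is close enough to $f$. Setting $u=0$ shows that $c_0>0$.
\end{proof}

\paragraph{Step 1: the policy.}
Suppose first that the menu levels $1,\dots,N$ arrive as independent Poisson processes with arbitrary finite rates. Zero prices are ignored. The trader adds virtual levels $0,-1,-2,\dots$, each of rate $1$.

Fix $K'\in(K_-,K)$, and consider the equation
\begin{equation}\label{eq:ode}
\sqrt{2B(e-1)\phi'}-\tfrac e2\phi^2=K',\qquad\phi(1/2)=0.
\end{equation}
Its solution exists on an interval centered at $1/2$ of length
\[
2B(e-1)\int_{-\infty}^\infty\frac{d\phi}{(K'+e\phi^2/2)^2}=(K/K')^{3/2}>1.
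\]
Extend its restriction to $[0,1]$ to a bounded increasing $C^1$ function on the real line. Let $a_i=N^{-1/3}\phi(i/N)$ for all integers $i$.

For $0<\xi<3/8-t_0$, let $t_1'=t_1-\xi$ and
\[
h(t)=t-t_0-2(t-t_1')_+,\quad k(u)=t_0\int_{t_0+\xi}^1h(t)e^{-tu}dt,\quad B'=\int_0^\infty k.
\]
Then $h\ge\xi$ on $[t_0+\xi,1]$, and direct integration gives $B'\to B$ as $\xi\downarrow0$. By \eqref{eq:ode}, $\xi$ can be fixed so that
\begin{equation}\label{eq:margin}
\sqrt{2(1-\xi)B'(e-1)\phi'}-\tfrac e2\phi^2>K_-\quad\text{on }[0,1].
\end{equation}

Apply Lemma \ref{lem:approx} to $f=(e-1)k/B'$. Let $Y(s)$ be the highest level seen by time $s$, and give level $i$ the cutoff
\[
\tau(i)=t_0-c_0a_i-\sum_{l=1}^Jc_la_{Y(s_l)}.
\]
The cutoffs are known by time $1/4$, and they are nonincreasing in $i$. They equal $t_0+O(N^{-1/3})$, so they lie in $[1/3,3/8]$ for large $N$. All asymptotics below are for $N\to\infty$, uniformly in the rates.

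An arrival is considered only if no higher level has been seen. The trader sells at the first such arrival accepted by the following tests.
\begin{itemize}
\item[(a)] The first arrival of level $i$ is accepted if it comes after $\tau(i)$.
\item[(b)] The second arrival of a level is accepted if it comes after $t_1'$.
\item[(c)] The $n$th arrival of a level, for $n\ge3$, is accepted with independent probability $1/n$ if it comes after $3/8$.
\end{itemize}
One initial coin disables test (c) with probability $1/20$. By monotonicity of the cutoffs, there is no sale by time $t$ exactly when all arrivals of level $Y(t)$ up to that time are refused by the tests.

It will be shown, for each $z\in\{1,\dots,N\}$, that
\begin{equation}\label{eq:dom}
\Pr(\text{sale at level}\ge z)\ge(t_0+K_-N^{-2/3})\Pr(\text{some level}\ge z\text{ arrives}).
\end{equation}

\paragraph{Step 2: the lower levels.}
Run the policy on the levels below $z$ alone. Let their rates be $\mu_i$, and let $\Lambda_i=\sum_{i<j<z}\mu_j$. Represent the arrivals as a unit-rate Poisson process of times in $[0,1]$ and \emph{depths} in $[0,\infty)$, with level $i$ occupying the depths $[\Lambda_i,\Lambda_i+\mu_i)$.

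Let $S(t)$ be the probability of no sale by time $t$. Let $S_0(t)$ be the probability that the shallowest arrival up to time $t$ precedes the cutoff of its level. Let $n_t$ count the arrivals of level $Y(t)$ up to time $t$.

Consider $n\ge2$ independent uniform arrivals of one level in $[0,t]$. Suppose test (c) is enabled, and replace both $\tau(i)$ and $3/8$ by a constant $\tau\in[1/3,3/8]$ with $\tau\le t$. All $n$ arrivals are then refused with probability
\begin{equation}\label{eq:R}
R_n(t,\tau)=\frac\tau t+\frac\tau{t^n}\Big[(t-\tau)^{n-1}-2(t-t_1')_+^{\,n-1}\Big]\ge\frac\tau t.
\end{equation}
To see this, suppose the second arrival were instead accepted with probability $1/2$ after $\tau$. This is the secretary rule under random tie-breaking, which refuses everything with probability $\tau/t$. Test (b) changes the outcome only when exactly one arrival precedes $\tau$. There it replaces the conditional refusal probability $1/n$ by $2/n$ if the second arrival precedes $t_1'$, and by zero otherwise. This gives \eqref{eq:R}. If test (c) is disabled, the refusal probability is at least $R_2(t,\tau)$, since extra arrivals only make the first two earlier.

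For $t\le3/8$ only test (a) can accept, so $S(t)\ge S_0(t)$. For $t\ge t_0+\xi$, condition on the depths of the arrivals up to time $t$, which leaves their times independent and uniform. When $n_t=1$, the events defining $S$ and $S_0$ coincide. When $n_t\ge2$, the second event has probability at most $(t_0+o(1))/t$. The first is bounded below by applying the preceding paragraph with a constant lower bound $t_0-o(1)$ on the cutoffs. Since $h\ge\xi$, the errors can be absorbed, and
\begin{equation}\label{eq:ties}
S(t)-S_0(t)\ge(1-o(1))\frac{t_0h(t)}{t^2}\Big[\Pr(n_t=2)+\tfrac1{20}\Pr(n_t\ge3)\Big].
\end{equation}
In particular, $S(t)\ge S_0(t)\ge\min(1,t_0/t)-o(1)$ for all $t$.

\paragraph{Step 3: several high arrivals.}
Condition on the number $n\ge2$ of arrivals at levels $\ge z$, and on their levels. The policy can fail by selling before the first of them. By Step 2, this has probability at most
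\[
t_0\int_{t_0}^1(1-t)^nt^{-2}dt+o(1).
\]
The main term is $1-2t_0-t_0^2$ for $n=2$, and is below $0.07$ for $n\ge3$.

The only other failure is to make no sale, which requires refusing all $n'$ arrivals of the highest level. If $n'\le2$, this has probability at most
\[
R_2(1,t_0)+o(1)=t_0+t_0^2-2\xi t_0+o(1),
\]
so the success probability is at least $t_0+2\xi t_0-o(1)$. If $n'\ge3$, it has probability at most $\frac1{20}+\frac{19}{20}R_{n'}(1,3/8)<0.55$, so the success probability is at least $0.38-o(1)$. Both bounds exceed $t_0+K_-N^{-2/3}$ for large $N$.

\paragraph{Step 4: one high arrival.}
Condition on exactly one arrival at levels $\ge z$, and on its level. Call that level $z$, and give rate zero to any levels that are thereby added below it.

Let $\Theta$ be the time of sale in the run on the lower levels, with $\Theta=1$ if there is no sale. Compute $\tau(z)$ from that same run. Then $\Theta\ge\tau(z)$, and the high arrival is accepted exactly when its time lies between these two. The success probability is therefore
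\begin{equation}\label{eq:success}
\int_0^1S_0-\E\tau(z)+\int_0^1(S-S_0).
\end{equation}

Let $\tau_*=t_0-a_z$, $\delta_i=a_{i+1}-a_i$ and $b(u)=\sum_{i<z}\delta_i1\{u\ge\Lambda_i\}$. Let $E_l$ be the least depth seen by time $s_l$ in a unit-rate process, which is exponential with rate $s_l$. Then
\[
\E\tau(z)=\tau_*+\sum_{l\ge1}c_l\E b(E_l).
\]
Define $\Delta(u)=c_0b(u)+\sum_{l\ge1}c_lb(u+E_l)$. Suppose the shallowest arrival up to time $t$ has depth $u$. If its time exceeds $1/4$, its cutoff has the law of $\tau_*+\Delta(u)$. Otherwise it precedes every possible cutoff. Hence
\[
S_0(t)=\int_0^\infty e^{-tu}\,\E\min\{t,\tau_*+\Delta(u)\}\,du.
\]

On the range of the cutoffs, the derivative of $\int_0^1e^{-tu}\min(t,\tau)\,dt$ in $\tau$ is $w(u)+O(N^{-1/3}e^{-u/3})$. Also $\Pr(u+E_l\ge\Lambda)\le e^{-(\Lambda-u)/5}$. Therefore
\[
\int_0^1S_0=\tau_*-\tau_*\ln\tau_*+\int_0^\infty w(u)\E\Delta(u)\,du+O\Big(N^{-1/3}\sum_{i<z}\delta_ie^{-\Lambda_i/5}\Big).
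\]
If $Z$ has density $w$ and is independent of $E_l$, then
\[
\Pr(Z+E_l\ge\Lambda)-\Pr(E_l\ge\Lambda)=V_{s_l}(\Lambda).
\]
So after $\E\tau(z)$ is subtracted, the coefficient of $\delta_i$ is the left side of Lemma \ref{lem:approx} at $u=\Lambda_i$. The term $\eta e^{-u/5}$ in that lemma absorbs the error. Thus
\begin{equation}\label{eq:spread}
\int_0^1S_0-\E\tau(z)\ge t_0-\frac e2a_z^2-O(N^{-1})+(1-\xi)\frac{e-1}{B'}\sum_{i<z}\delta_ik(\Lambda_i).
\end{equation}

For the last term of \eqref{eq:success}, let $\Pi_y$ be Poisson with mean $y$, and put
\[
\omega(\mu)=\min_{t_0\le t\le1}t^{-2}\Big[\Pr(\Pi_{t\mu}=2)+\tfrac1{20}\Pr(\Pi_{t\mu}\ge3)\Big].
\]
Then $\omega(\mu)\sim\mu^2/2$ as $\mu\downarrow0$, and $\omega(\mu)\ge c\min(\mu^2,1)$ for an absolute $c>0$. Splitting \eqref{eq:ties} according to the level $Y(t)$ gives
\begin{equation}\label{eq:tiesum}
\int_0^1(S-S_0)\ge(1-o(1))\sum_{i<z}\omega(\mu_i)k(\Lambda_i).
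\end{equation}

The sums in \eqref{eq:spread} and \eqref{eq:tiesum} now carry the same weights $k(\Lambda_i)$. Keep only the $H=\lceil N^{5/6}\rceil$ levels just below $z$. On these levels $\delta_i=(1+o(1))N^{-4/3}\phi'(z/N)$, so the two sums contribute at least
\begin{equation}\label{eq:both}
(1-o(1))\sum_{i=z-H}^{z-1}k(\Lambda_i)\big(\zeta+\omega(\mu_i)\big),\quad
\zeta=\frac{(1-\xi)(e-1)\phi'(z/N)}{B'N^{4/3}}.
\end{equation}

Let $R=\frac1{12}\ln N$. If these levels have total rate below $R$, then \eqref{eq:both} is at least a constant times $e^{-R}H\zeta$. This has order $N^{-7/12}$, which is more than enough.

Otherwise use the bound
\[
\zeta+\omega(\mu)\ge(1-o(1))\sqrt{2\zeta}\,\min(\mu,R).
\]
For $\mu\le N^{-1/6}$ this is the inequality of arithmetic and geometric means. For larger $\mu$ it follows from $\omega(\mu)\ge cN^{-1/3}$. Since $k$ decreases and these levels cover the depths $[0,R)$, the quantity \eqref{eq:both} is at least
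\[
(1-o(1))\sqrt{2\zeta}\int_0^Rk=(1-o(1))B'\sqrt{2\zeta}.
\]
By \eqref{eq:margin}, the success probability \eqref{eq:success} exceeds $t_0+K_-N^{-2/3}$. Together with Step 3, this proves \eqref{eq:dom}.

\paragraph{Step 5: finitely many periods.}
Draw a Poisson process on $[0,1]$ of rate $T'=T-T^{2/3}$, with $n$ points. Attach the successive prices to its successive times, and run the policy above. With an unlimited supply of prices this is exactly the Poisson model.

Let $q$ be the probability that one price has level at least $z$. Having only $T$ prices lowers the left side of \eqref{eq:dom} by at most
\[
\E[1\{n>T\}\min(1,nq)]\le\min(1,Tq)\,\E[1\{n>T\}\,n/T].
\]
As $T\to\infty$ this is $o(1)(1-(1-q)^T)$, uniformly in $q$. Likewise $1-e^{-T'q}\ge(1-o(1))(1-(1-q)^T)$ uniformly in $q$.

Apply Steps 1--4 with a constant slightly larger than $K_-$. Then \eqref{eq:dom} holds in the $T$-period problem for all large $T$. Multiply it by the price difference between menu levels $z$ and $z-1$, taking level $0$ to have price zero, and sum over $z$. This gives the stated guarantee against the ex post benchmark. \qed

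\end{document}
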